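# Congested transit networks with separable effective frequencies: when equilibria solve a convex program and when stationary points of the gap are equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cepeda, Cominetti and Florian (2006) identified the equilibria of a congested transit network with the global minimizers of a gap function, which need not be convex. We strengthen this characterization in two ways when the travel time and the effective frequency of each arc are monotone functions of its own flow.

First, suppose that the frequency functions at each stop are rescaled copies of one another, and that either there is one destination or the lines of each congested stop share their head node. Then the total arc flows at equilibrium are exactly those that solve an explicit convex program. If walking is always possible, the method of successive averages converges to the set of such flows, even with strict capacities. Second, for one destination and smooth data, every stationary point of the gap function is an equilibrium on any acyclic network without a $K_4$ minor. This was previously known for two nodes.

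Examples show that neither the rescaling condition nor the exclusion of $K_4$ can be dropped. A further example, with one stop and several destinations, shows that successive averages need not converge, which settles in the negative a question left open in 2006.

*Keywords:* Transit assignment; Common lines; Convex potential; Gap function; Successive averages

## 1. Introduction

On a crowded transit network, congestion changes both how long passengers wait and which line they board. The second effect separates transit assignment from road assignment, where the convex program of Beckmann et al. (1956) describes the equilibria and supports convergent algorithms. This paper studies how much of that theory can be recovered for the frequency-based model of Cominetti and Correa (2001) and Cepeda et al. (2006).

The model descends from the common-lines problem of Chriqui and Robillard (1975). Spiess and Florian (1989) and Nguyen and Pallottino (1988) carried it over to networks by means of strategies, or hyperpaths. With fixed frequencies and separable travel times the equilibrium solves a convex program. Wu et al. (1994) let waiting costs grow with the flow while keeping boarding probabilities fixed, and obtained convergent algorithms under strong monotonicity. Cominetti and Correa (2001) made both quantities depend on the flow through effective frequencies. They proved existence on general networks and gave an optimization problem for the two-node case.

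Cepeda et al. (2006) then showed that, on any network, the equilibria are the global minimizers of a computable gap function $G$. They left two matters unresolved. They proved that stationary points of $G$ are equilibria only for two nodes, constant travel times and separable frequencies, and doubted that this holds in general. They also observed that the method of successive averages (MSA) converges in practice, and asked for a proof. Codina (2013) later recast the model as a variational inequality, and Codina and Rosell (2017) designed an averaging heuristic that respects capacities. Orlando et al. (2024) treated the social optimum on two nodes. We know of no convex program for these equilibria on general networks, and no proof or disproof of the convergence of MSA, when boarding probabilities depend on the flow.

We address these matters for separable data. This is a restriction: the effect of passengers already on board on the wait at later stops, which Cepeda et al. allow, is not covered by our positive results. Our counterexamples lie within their model. The results are as follows.

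- Suppose all stops are *uniform* (Definition 3.1) and, if there are several destinations, the lines of each congested stop share their head node. Then $G$ can be replaced by a convex potential (Theorem 3.1), and MSA converges provided walking is always possible (Theorem 4.1). Congestion may be arbitrarily strong.
- Any non-uniform pair of smooth, strictly decreasing frequency functions that vanish at saturation can produce a disconnected set of equilibria (Proposition 3.1). Without the condition on head nodes, MSA can fail even with identical lines (Proposition 4.1).
- With one destination and smooth data, uniform or not, "global minimizer" can be replaced by "stationary point" on acyclic networks with no $K_4$ minor (Theorem 5.1). Every connected graph with a $K_4$ minor carries a counterexample (Theorem 5.2).

Section 2 recalls the model. Section 3 gives the convex characterization, Section 4 treats MSA, and Section 5 treats stationary points. The appendix contains the two four-node examples.

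## 2. The gap function revisited

Let $(N,A)$ be a directed graph with destinations $D\subseteq N$ and demands $g_i^d\ge0$ of total $Q$. Arc $a$ goes from $i_a$ to $j_a$, and $A_i^+$, $A_i^-$ are the sets of arcs leaving and entering $i$. The set $\mathscr V_0$ consists of the vectors $(v_a^d)\ge0$ with $v_a^d=0$ on $A_d^+$ and

$$g_i^d+\sum_{a\in A_i^-}v_a^d=\sum_{a\in A_i^+}v_a^d\qquad(i\ne d).$$

The total flow on $a$ is $v_a=\sum_d v_a^d$. Arcs of finite frequency are called *lines*, and all others *walk arcs*. We write $L_i$ for the set of lines leaving $i$, and call $i$ a *stop* if $L_i\neq\emptyset$.

The following assumptions hold throughout.

- Each travel time $t_a=t_a(v_a)\ge0$ is continuous, bounded and non-decreasing.
- Each line has a continuous non-increasing effective frequency $f_a=f_a(v_a)$. It is positive on $[0,\bar v_a)$ and zero beyond, where $0<\bar v_a\le\infty$.
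- Every node has a path to every destination, and every directed cycle has an arc with $t_a(0)>0$.

Let $\mathscr V_+$ be the convex set of flows $v\in\mathscr V_0$ with $v_a<\bar v_a$ on all lines. For $v\in\mathscr V_+$, the times to destination satisfy $\tau_d^d=0$ and

$$\tau_i^d=\min\Big\{\min_{a\in A_i^+\setminus L_i}\big(t_a+\tau_{j_a}^d\big),\ \min_{\emptyset\ne s\subseteq L_i}\frac{1+\sum_{a\in s}(t_a+\tau^d_{j_a})f_a}{\sum_{a\in s}f_a}\Big\}.\tag{1}$$

They are continuous in $v$, being minima of finitely many hyperpath costs. With empty maxima equal to zero, put

$$\Phi_v(y)=\sum_a t_a(v_a)y_a+\sum_{d,i}\max_{a\in L_i}\frac{y_a^d}{f_a(v_a)},\qquad \Gamma(v)=\sum_{d,\,i\neq d}g_i^d\tau_i^d(v).$$

We use two published facts. The first is that $\min_{y\in\mathscr V_0}\Phi_v(y)=\Gamma(v)$, the minimum being attained by loading shortest hyperpaths (Spiess and Florian, 1989). We call any minimizer a *best response* to $v$. The second is Theorem 3.2 of Cepeda et al. (2006): a flow $v\in\mathscr V_+$ is an equilibrium if and only if the gap

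$$G(v)=\Phi_v(v)-\Gamma(v)\ge0$$

vanishes, that is, if and only if $v$ is a best response to itself. Both facts involve only the values of $t_a$ and $f_a$ at the given flow.

We shall need the complementary slackness conditions for best responses. Write $x^\pm=\max\{\pm x,0\}$ and set

$$\Delta_a^d=\tau_{i_a}^d-t_a-\tau_{j_a}^d,\qquad \lambda_a^d=f_a\,(\Delta_a^d)^+\ \text{ for lines}.$$

By (1), $\Delta_a^d\le0$ on walk arcs and $\sum_{a\in L_i}\lambda_a^d\le1$.

**Lemma 2.1.** *Let $v\in\mathscr V_+$, $y\in\mathscr V_0$ and $w_i^d=\max_{a\in L_i}y_a^d/f_a(v_a)$. Then $y$ is a best response to $v$ if and only if, for all $d$, $i\neq d$ and $a\in A_i^+$:*

*(i) $y_a^d=0$ when $\Delta_a^d<0$;*

*(ii) $y_a^d=w_i^df_a$ when $a\in L_i$ and $\lambda_a^d>0$;*

*(iii) $\sum_{b\in L_i}\lambda_b^d=1$ when $w_i^d>0$.*

**Proof.** Flow conservation gives $\sum_i g_i^d\tau_i^d=\sum_a y_a^d(t_a+\Delta_a^d)$. Hence $\Phi_v(y)-\Gamma(v)$ equals

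$$\sum_{d,\,i\ne d}\Big[\sum_{a\in A_i^+}y_a^d(\Delta_a^d)^-+\sum_{a\in L_i}\lambda_a^d\Big(w_i^d-\frac{y_a^d}{f_a}\Big)+w_i^d\Big(1-\sum_{a\in L_i}\lambda_a^d\Big)\Big],$$

in which every term is non-negative. □

By (i), the flow of a best response towards a given destination contains no directed cycle. Thus $y_a\le Q$ on every arc.

## 3. A convex characterization of equilibria

### 3.1. Uniform stops

**Definition 3.1.** A stop $i$ is *uniform* if there are constants $\mu_a>0$ and a function $\psi_i$ such that

$$f_a(x)=\mu_a\,\psi_i(x/\mu_a)\qquad\text{for all }a\in L_i.$$

It is *uncongested* if its frequencies are constant, in which case we take $\psi_i\equiv1$. Otherwise it is *congested*.

Here $\mu_a$ is a nominal frequency and $x/\mu_a$ is the load per vehicle. Uniformity says that equal loads per vehicle reduce the frequencies of the lines at a stop by equal factors. Boarding probabilities still depend on the flow, since the loads need not be equal. We write $c_i=\bar v_a/\mu_a$ for the common saturation load.

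Two standard models give uniform stops when the vehicles at a stop offer the same capacity. One is the function $\mu_a[1-(x/\mu_ac)^\beta]^+$, which is the formula of Cepeda et al. (2006) without through passengers. The other is the bulk-queue formula of Cominetti and Correa (2001), $f_a(x)=x(1/\rho-1)$ with $\mu_a(\rho+\dots+\rho^c)=x$.

Our hypothesis is the following.

**(U)** *Every stop is uniform. If $|D|>1$, then at each congested stop all the lines have the same head node.*

The second requirement is void for one destination. For several destinations it corresponds to the restricted strategies of De Cea and Fernández (1989), imposed at congested stops only.

### 3.2. The potential

Assume (U). Define

$$Z_i(v)=\max_{a\in L_i}\frac{v_a}{\mu_a}\ \text{ at congested stops},\qquad Z_i(v)=\sum_d\max_{a\in L_i}\frac{v_a^d}{\mu_a}\ \text{ at uncongested stops},$$

and, for $v\in\mathscr V_+$,

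$$\Pi(v)=\sum_{a}\int_0^{v_a}t_a(x)\,dx+\sum_{\text{stops }i}\int_0^{Z_i(v)}\frac{dz}{\psi_i(z)},\qquad \Pi_*=\inf_{\mathscr V_+}\Pi .$$

When no stop is congested, this is the convex program of Spiess and Florian (1989).

With several destinations, $\Pi$ does not see how they share the parallel lines of a congested stop. We fix this by *pooling*. Let $Rv$ be obtained from $v$ by replacing $v_a^d$, on the lines of each congested stop $i$ with positive boarding flow, by

$$v_a\,\frac{\sum_{b\in L_i}v_b^d}{\sum_{b\in L_i}v_b}.$$

By (U), $Rv\in\mathscr V_0$, and it has the same total flows as $v$. For one destination, $Rv=v$.

**Theorem 3.1.** *Assume (U). Then $\Pi$ is convex on $\mathscr V_+$, and every $v\in\mathscr V_+$ satisfies*

$$\Pi(v)-\Pi_*\le G(Rv)\le G(v).\tag{2}$$

*Moreover, $v$ minimizes $\Pi$ if and only if $Rv$ is an equilibrium. Hence equilibria and minimizers of $\Pi$ yield the same vectors of total arc flows, and for one destination the two sets coincide.*

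The proof compares $\Pi$ with the function $\Phi_v$. For $v\in\mathscr V_+$ and $y\in\mathscr V_0$, let $W_i(y;v)=\max_{a\in L_i}y_a/f_a(v_a)$ at congested stops, and $W_i(y;v)=Z_i(y)$ at uncongested ones. The definition of $R$ gives

$$\Phi_v(Ry)=\sum_at_a(v_a)y_a+\sum_iW_i(y;v)\le\Phi_v(y).\tag{3}$$

Since $f_a(v_a)\ge\mu_a\psi_i(Z_i(v))$ for $a\in L_i$, and $z/\psi_i(z)$ is increasing,

$$W_i(y;v)\le\frac{Z_i(y)}{\psi_i(Z_i(v))},\qquad W_i(v;v)=\frac{Z_i(v)}{\psi_i(Z_i(v))}.\tag{4}$$

The next lemma shows that $\Pi$ decreases in the direction of any best response at rate at least $G(Rv)$, although $\Pi$ is not differentiable.

**Lemma 3.1.** *Assume (U) and let $K\subset\mathscr V_+$ be compact. There are $B,\bar\alpha>0$ such that, for $v\in K$, any best response $y$ to $v$ and $0<\alpha\le\bar\alpha$, the flow $v^\alpha=(1-\alpha)v+\alpha y$ lies in $\mathscr V_+$ and*

$$\Pi(v^\alpha)\le\Pi(v)-\alpha\,G(Rv)+B\alpha\,\omega(B\alpha).\tag{5}$$

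*Here $\omega$ is a common modulus of continuity of the $t_a$ and $\psi_i$ on a sufficiently large bounded interval.*

**Proof.** Below, $B$ depends only on $K$ and the data, and may increase from line to line. Best responses are bounded, so $\|v^\alpha-v\|\le B\alpha$. For small $\bar\alpha$, all the flows $v^\alpha$ therefore lie in one compact subset of $\mathscr V_+$.

Fix a stop and abbreviate $Z=Z_i(v)$, $Z^\alpha=Z_i(v^\alpha)$, $W=W_i(y;v)$ and $\psi=\psi_i$. We claim that

$$Z^\alpha-Z\le\alpha\,[W\psi(Z)-Z]+B\alpha\,\omega(B\alpha).\tag{6}$$

At an uncongested stop this follows from the convexity of $Z_i$. At a congested stop, let line $a$ attain the maximum defining $Z^\alpha$, and put $z=v_a/\mu_a$. Then $Z-B\alpha\le z\le Z$, and so

$$y_a/\mu_a\le W\psi(z)\le W\psi(Z)+B\,\omega(B\alpha).$$

Substituting in $Z^\alpha=(1-\alpha)z+\alpha y_a/\mu_a$ gives (6).

On the relevant range $\psi$ is bounded away from zero. By (6) and (4),

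$$\int_Z^{Z^\alpha}\frac{dz}{\psi(z)}\le\frac{Z^\alpha-Z}{\psi(Z)}+B\alpha\,\omega(B\alpha)\le\alpha\,[W_i(y;v)-W_i(v;v)]+B\alpha\,\omega(B\alpha).$$

Likewise, the integral of $t_a$ increases by at most $\alpha t_a(v_a)(y_a-v_a)+B\alpha\,\omega(B\alpha)$. Summing and using (3),

$$\Pi(v^\alpha)-\Pi(v)\le\alpha\,[\Phi_v(Ry)-\Phi_v(Rv)]+B\alpha\,\omega(B\alpha).$$

Finally, $\Phi_v(Ry)\le\Phi_v(y)=\Gamma(v)$. Also $\Phi_v(Rv)-\Gamma(v)=G(Rv)$, because the data depend on total flows only. □

**Proof of Theorem 3.1.** Each $Z_i$ is convex, and each integrand in $\Pi$ is non-negative and non-decreasing. Hence $\Pi$ is convex. For $v,y\in\mathscr V_+$, monotonicity of the integrands together with (3) and (4) gives

$$
\begin{aligned}
\Pi(y)-\Pi(v)&\ge\sum_at_a(v_a)(y_a-v_a)+\sum_i\frac{Z_i(y)-Z_i(v)}{\psi_i(Z_i(v))}\\
&\ge\Phi_v(Ry)-\Phi_v(Rv)\ \ge\ -G(Rv).
\end{aligned}\tag{7}
$$

This proves the first inequality in (2), and the second follows from (3). Thus $v$ minimizes $\Pi$ whenever $v$ or $Rv$ is an equilibrium. Conversely, if $G(Rv)>0$, Lemma 3.1 with $K=\{v\}$ shows that $v$ is not a minimizer. □

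The gap also controls the distance to equilibrium.

**Corollary 3.1.** *Assume (U), let $v^*$ be an equilibrium, and put $Z_i^*=Z_i(v^*)$. For every $v\in\mathscr V_+$,*

$$\sum_a\int_{v_a^*}^{v_a}[t_a(x)-t_a(v_a^*)]\,dx+\sum_i\int_{Z_i^*}^{Z_i(v)}\Big[\frac1{\psi_i(z)}-\frac1{\psi_i(Z_i^*)}\Big]dz\le G(v).$$

**Proof.** Apply (7) with $(v^*,v)$ in place of $(v,y)$. The left side above is the slack in the first inequality of (7). Since $G(Rv^*)=0$, this slack is at most $\Pi(v)-\Pi_*$, and (2) applies. □

For instance, $|v_a-v_a^*|\le\sqrt{2G(v)/m}$ on any arc where $t_a'\ge m>0$ between these two flows.

### 3.3. Non-uniform stops

Uniformity is the exact condition on a pair of lines for a convex characterization to hold on all single-destination networks, in the following sense.

**Proposition 3.1.** *Let $f_1,f_2$ be $C^1$ with negative derivative below their saturation flows, where they tend to zero. Suppose that a stop served by these two lines is not uniform. Then there is a four-node network with one origin and one destination, containing this stop and one uniform stop, whose set of equilibria has at least three connected components.*

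Such a set is not the solution set of any convex program. The proof is in the appendix.

## 4. The method of successive averages

MSA starts from $v^0\in\mathscr V_0$ and sets

$$v^{k+1}=(1-\alpha_k)v^k+\alpha_ky^k,\qquad \alpha_k\in(0,1),\quad\alpha_k\to0,\quad\sum_k\alpha_k=\infty,$$

where $y^k$ is any best response to $v^k$. An iterate may violate capacities, and lines of zero frequency are then deleted when computing $y^k$. To keep this problem feasible we use the usual assumption:

**(W)** *Every node is joined to every destination by a path of walk arcs.*

### 4.1. Convergence

**Theorem 4.1.** *Assume (U) and (W). Then equilibria exist, and every MSA sequence has the following properties.*

*(a) $v^k\in\mathscr V_+$ for all large $k$.*

*(b) $\Pi(v^k)\to\Pi_*$, $G(Rv^k)\to0$, and the distance from $Rv^k$ to the set of equilibria tends to zero.*

*(c) If the $t_a$ and $\psi_i$ are Hölder continuous of exponent $\beta\in(0,1]$ on bounded intervals and $\alpha_k=2/(k+3)$, then*

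$$\Pi(v^k)-\Pi_*=O(k^{-\beta}),\qquad\min_{k\le l\le2k}G(Rv^l)=O(k^{-\beta}).$$

The frequencies need no truncation, and pooling is applied only to the output. For one destination, Lipschitz data and the steps in (c), the stopping test $G(v^k)\le\epsilon$ is met after $O(1/\epsilon)$ iterations. Once (a) and Lemma 3.1 are available, the argument is the standard one for conditional gradients with preset steps (Dunn and Harshbarger, 1978).

**Proof.** By (W) and the boundedness of travel times, $\Gamma$ is bounded on $\mathscr V_0$ by a constant $M$. Since $\Phi_{v^k}(y^k)\le M$, every line satisfies

$$y_a^k\le Mf_a(v_a^k).\tag{8}$$

Consider a stop with $c_i<\infty$. Since $\psi_i(c_i)=0$, there is $z^\circ<c_i$ with $M\psi_i(z^\circ)\le z^\circ$. For $a\in L_i$, put $e_k=(v_a^k/\mu_a-z^\circ)^+$.

If $v_a^k/\mu_a\ge z^\circ$, then (8) gives $y_a^k/\mu_a\le z^\circ$, so $e_{k+1}\le(1-\alpha_k)e_k$. Otherwise $e_{k+1}\le\alpha_kM\psi_i(0)$. Hence, for each $\epsilon>0$, eventually $e_{k+1}\le\max\{(1-\alpha_k)e_k,\epsilon\}$. As $\sum\alpha_k=\infty$, it follows that $e_k\to0$. The iterates are bounded, so they eventually remain in a compact set $K\subset\mathscr V_+$. This proves (a).

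Let $E_k=\Pi(v^k)-\Pi_*$. For large $k$, (5) and (2) give

$$E_{k+1}\le E_k-\alpha_kG(Rv^k)+B\alpha_k\omega(B\alpha_k)\le(1-\alpha_k)E_k+B\alpha_k\omega(B\alpha_k).\tag{9}$$

For each $\epsilon>0$ we eventually have $E_{k+1}-\epsilon\le(1-\alpha_k)(E_k-\epsilon)$, and therefore $E_k\to0$. Every limit point of $(v^k)$ thus minimizes $\Pi$. The map $v\mapsto G(Rv)$ is continuous by (3), and it vanishes at minimizers by Theorem 3.1. Hence $G(Rv^k)\to0$. The flows $Rv^k$ also remain in a compact subset of $\mathscr V_+$, and their limit points are equilibria. This proves existence and (b).

Under the hypotheses of (c), multiplying (9) by $(k+2)(k+3)$ gives

$$(k+2)(k+3)E_{k+1}\le(k+1)(k+2)E_k+O(k^{1-\beta}),$$

so $E_k=O(k^{-\beta})$. Summing the first inequality of (9) then gives $\sum_{l=k}^{2k}\alpha_lG(Rv^l)=O(k^{-\beta})$. Since $\sum_{l=k}^{2k}\alpha_l$ is bounded away from zero, (c) follows. □

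### 4.2. An example without convergence

The condition on head nodes in (U) cannot be removed from Theorem 4.1. The example below uses the frequency formula of Cepeda et al. (2006) with exponent 1, and their initialization. Its mechanism is an odd cycle of best responses, as in the examples of Shapley (1964) and Jordan (1993) for fictitious play.

**Proposition 4.1.** *There is a network satisfying (W), with one stop, twelve lines of frequency $(1-\delta x)^+$, twelve destinations and constant travel times, that has the following property. Start MSA from the all-or-nothing assignment at zero flow, and resolve ties between walking and waiting always in the same way. Then $\liminf_kG(v^k)>0$ for every admissible sequence $(\alpha_k)$.*

**Proof.** Let $\delta>0$ be small. Indices $r\in\{0,1,2\}$ are taken modulo 3, and $l,l'\in\{1,\dots,4\}$. Define $\sigma_r$ and $b_r$ by

$$\sigma_r=\tfrac12+r\delta,\qquad(1-\delta\sigma_r)(b_r+4\delta)=1,$$

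so that $b_r=1-\frac72\delta+O(\delta^2)<1$.

Line $(r,l)$ goes from the stop $o$ to a node $j_{rl}$ in time $\frac12$. There is a unit demand from $o$ to each destination $d_{rl}$. Walking to $d_{rl}$ takes time $2$ from $o$, time $\frac32-b_r$ from $j_{rl}$, time $\frac32-\delta$ from each $j_{r+1,l'}$, and time $3$ from every other node.

*Best responses.* Suppose that each of the four lines of group $r$ carries flow $x_r\in[0,2]$, and put $F_r=1-\delta x_r$. For destination $d_{rl}$, only line $(r,l)$ and the four lines of group $r+1$ can compete with walking. Since $F_r(b_r-\delta)<1$, a passenger who waits accepts all five. Waiting is strictly better than walking exactly when $F_rb_r+4\delta F_{r+1}>1$, that is, when

$$\eta_r(x):=b_r(x_r-\sigma_r)+4\delta(x_{r+1}-\sigma_r)<0.$$

Walking is strictly better when $\eta_r(x)>0$. Set $s_r=1$ if the passengers bound for the destinations $d_{rl}$ walk, and $s_r=-1$ if they wait, so that $s_r\eta_r(x)=|\eta_r(x)|$. The best response puts on each line of group $r$ the flow

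$$y_r=\frac{1-s_r}2\,\frac{F_r}{F_r+4F_{r+1}}+\frac{1-s_{r-1}}2\,\frac{4F_r}{F_{r-1}+4F_r}\in[0,2].\tag{10}$$

By induction all iterates are symmetric in $l$, with line flows $x^k\in[0,2]^3$. Uniformly in $x$, (10) gives

$$\eta_r(y)=-\tfrac1{10}(s_r+4s_{r-1})+O(\delta).\tag{11}$$

Since $\eta$ is affine, $\eta(x^{k+1})=(1-\alpha_k)\eta(x^k)+\alpha_k\eta(y^k)$.

*The signs become mixed.* Suppose that $s_0=s_1=s_2$ at every iteration. As $x^0=(1,1,1)$, we have $x^k=\xi_k(1,1,1)$ for all $k$, and $\eta_r(x^k)$ has the sign of $\xi_k-\sigma_r$. Hence $\xi_k\notin(\sigma_0,\sigma_2)$. Because $\alpha_k\to0$, the sequence eventually stays on one side of this interval. Below it everybody waits and $\xi_k\to1$. Above it everybody walks and $\xi_k\to0$. Both cases are contradictory.

*The signs stay mixed.* If the $s_r$ are not all equal, exactly two indices satisfy $s_{r-1}=-s_r$, and they have opposite values of $s_r$. For these indices (11) gives $s_r\eta_r(y^k)=\frac3{10}+O(\delta)>0$, so both signs persist at the next iteration. Moreover $\sum_rs_rs_{r-1}=-1$, whence

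$$\sum_rs_r\eta_r(y^k)=\tfrac1{10}+O(\delta)\ge\tfrac1{20}.$$

Therefore

$$\|\eta(x^{k+1})\|_1\ge\sum_rs_r\eta_r(x^{k+1})\ge(1-\alpha_k)\|\eta(x^k)\|_1+\frac{\alpha_k}{20},$$

and every limit point satisfies $\|\eta(x)\|_1\ge\frac1{20}$.

*No limit point is an equilibrium.* Such a limit point would be symmetric in $l$ and a best response to itself. It would satisfy (10) and (11) with $y=x$ and numbers $s_r\in[-1,1]$, where $s_r=\operatorname{sign}\eta_r$ whenever $\eta_r\ne0$. By (11), if $\eta_r\neq0$ then $\eta_{r+1}$ is non-zero and of the opposite sign. This is impossible around a cycle of length three, so $\eta=0$, a contradiction.

The iterates lie in a compact subset of $\mathscr V_+$, on which $G$ is continuous. Hence $\liminf_k G(v^k)>0$. □

## 5. Stationary points of the gap function

We now drop uniformity. In this section there is one destination $d$, the network is acyclic, the $t_a$ are $C^1$, and each $f_a$ is $C^1$ on $[0,\bar v_a)$. We omit the superscript $d$.

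A flow $v\in\mathscr V_+$ is *stationary* if the directional derivative $G'(v;v'-v)$ is non-negative for all $v'\in\mathscr V_0$. Every local minimizer is stationary. Minors refer to the underlying undirected graph. The graphs with no $K_4$ minor are those whose blocks are series-parallel (Duffin, 1965).

**Theorem 5.1.** *Under the assumptions of this section, if the network has no $K_4$ minor, then $v\in\mathscr V_+$ is an equilibrium if and only if it is a stationary point of $G$.*

**Theorem 5.2.** *Every connected graph with a $K_4$ minor has an acyclic orientation and smooth data, with one origin, one destination and uniform stops, for which $G$ has a strict local minimizer that is not an equilibrium.*

Theorem 5.1 allows any number of origins and flow-dependent travel times. Its two-node case with constant times is Proposition 5.1 of Cepeda et al. (2006). Theorem 5.2, proved in the appendix, confirms their doubt about general networks. It also shows that descent on $G$ can be trapped on instances where Theorem 3.1 provides a convex program.

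Conditions on the graph play a similar role for uniqueness in other routing games (Milchtaich, 2005; Bhaskar et al., 2015). As in those works, we study the difference of two flows.

Let $q\in\mathbb R^A$ be a circulation, with entries of either sign. Let $p\in\mathbb R^N$ and $e_a=p_{i_a}-p_{j_a}$, so that $\sum_aq_ae_a=0$. Call $a$ *uphill* if $q_ae_a<0$ and *downhill* if $q_ae_a>0$. The *sign* of $a$ is that of $q_a$.

**Lemma 5.1.** *Let the network be acyclic, with $d$ as its only sink and no $K_4$ minor. Suppose that:*

**(H)** *whenever uphill arcs leave a node, they all have the same sign, and some downhill arc leaving that node has this sign too.*

*Then $q_ae_a=0$ for every arc.*

**Proof.** Call the downhill arcs in (H) *companions*, and take a counterexample with the fewest arcs. Since $\sum_aq_ae_a=0$, it has an uphill arc and hence a companion. We construct a smaller network of the same kind, with a circulation and unchanged node values $p$, such that:

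- each uphill arc comes from an old uphill arc with the same tail and sign;
- each old companion yields a downhill arc with the same tail and sign.

The new network then satisfies (H) and has a downhill arc, contradicting minimality.

If two arcs are parallel, merge them and add their flows. If the merged arc is uphill, one of the two was uphill with the same sign. If one of them was a companion, the other cannot have the opposite sign, for it would then be uphill with a sign that violates (H). Both properties therefore hold.

Otherwise the underlying graph is simple. A simple graph with at least two nodes and no $K_4$ minor has two nodes of degree at most two (Dirac, 1952). Choose such a node $n\ne d$. At least one arc leaves $n$. None of these is uphill, since an uphill arc and its companion would be the only arcs at $n$ and would violate conservation. There are three cases.

1. *The node $n$ has degree one.* Its arc has zero flow. Delete the arc and the node.
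2. *The arcs at $n$ are $a=(i,n)$ and $b=(n,j)$.* Replace them by an arc $(i,j)$ with flow $q_a=q_b$. Its product $qe$ equals $q_ae_a+q_be_b\ge q_ae_a$, which gives both properties.
3. *The arcs at $n$ are $a=(n,i)$ and $b=(n,j)$*, where $i$ precedes $j$ in a topological order. Replace them by an arc $(i,j)$ with flow $q_b=-q_a$. Its product equals $q_ae_a+q_be_b\ge0$, so it is not uphill. No companion is removed.

In each case $n$ is removed, and the result is an acyclic minor with $d$ as its only sink. □

**Proof of Theorem 5.1.** Equilibria minimize $G$ and are therefore stationary. Conversely, let $v$ be stationary. All data are evaluated at $v$. Put $\rho_a=-f_a'/f_a\ge0$ on lines and $\rho_a=0$ on walk arcs.

*Step 1: multipliers.* Let $S$ range over the finitely many ways of choosing, at each node $i\ne d$, a walk arc or a non-empty subset of $L_i$. Let $\Gamma_S$ be the total expected time under $S$ and $y^S$ the induced flow. Then $\Gamma=\min_S\Gamma_S$.

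If $S$ attains this minimum at $v$, then $y^S$ is a best response, and the times under $S$ equal $\tau_i$ at all nodes that carry flow. The time of a set $s$ of lines chosen at such a node has partial derivative $f_a/\sum_{b\in s}f_b$ in $t_a$, and $-\Delta_a/\sum_{b\in s}f_b$ in $f_a$. The chain rule gives

$$\frac{\partial\Gamma_S}{\partial v_a}=y_a^S\,(t_a'+\rho_a\Delta_a).$$

The function $G$ is the maximum of finitely many $C^1$ functions, indexed by $S$ and one line per stop. By stationarity and the minimax theorem, some convex combination $m$ of the active gradients satisfies $m\cdot(v'-v)\ge0$ for all $v'\in\mathscr V_0$.

Let $y$ be the same convex combination of the $y^S$, which is again a best response. Put

$$q=v-y,\qquad w_i=\max_{a\in L_i}v_a/f_a,\qquad\hat w_i=\max_{a\in L_i}y_a/f_a.$$

The combination also gives weights $\gamma_a\ge0$ on the lines, with $\sum_{a\in L_i}\gamma_a=1$ and with $\gamma_a>0$ only if $v_a=w_if_a$. By Lemma 2.1, $y_a\Delta_a=\lambda_a\hat w_i$ for $a\in L_i$. Thus

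$$m_a=t_a+t_a'q_a+\gamma_a\Big(\frac1{f_a}+\rho_aw_i\Big)-\rho_a\lambda_a\hat w_i\qquad(a\in L_i),$$

and $m_a=t_a+t_a'q_a$ on walk arcs.

Let $\sigma_i$ be the shortest distance from $i$ to $d$ for the lengths $m$. Since $v$ minimizes $m\cdot v'$ over $\mathscr V_0$, we have $\sigma_{i_a}-\sigma_{j_a}\le m_a$, with equality if $v_a>0$. Take $p=\sigma-\tau$. Then

$$e_a\le t_a'q_a+\Delta_a^-+r_a,\qquad\text{with equality if }v_a>0,$$

where $r_a=0$ on walk arcs and

$$r_a=\gamma_a\Big(\frac1{f_a}+\rho_aw_i\Big)-\lambda_a\Big(\frac1{f_a}+\rho_a\hat w_i\Big)\qquad(a\in L_i).$$

Multiply by $q_a$, noting that $q_a\le0$ when $v_a=0$, that $t_a'\ge0$, and that $y_a\Delta_a^-=0$. This yields

$$q_ae_a\ge q_ar_a+v_a\Delta_a^-\qquad\text{for all }a.\tag{12}$$

*Step 2: verification of (H).* Fix a stop and omit its index. The definitions of $w$ and $\hat w$, together with Lemma 2.1(ii), give

$$\gamma_a>0\Rightarrow q_a\ge(w-\hat w)f_a,\qquad\lambda_a>0\Rightarrow q_a\le(w-\hat w)f_a.\tag{13}$$

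We derive two statements about the lines of this stop.

(A) *If $q_ar_a<0$, then $\gamma_a\ne\lambda_a$ and $q_a(w-\hat w)>0$.* Indeed, if $q_a>0>r_a$, then $\lambda_a>0$, so $w>\hat w$ by (13), and $r_a<0$ forces $\gamma_a<\lambda_a$. If $q_a<0<r_a$, then $\gamma_a>0$, so $w<\hat w$, and $r_a>0$ forces $\gamma_a>\lambda_a$.

(B) *If $w\ne\hat w$ and $\gamma\ne\lambda$, then some line $b$ has $q_br_b>0$ and $q_b(w-\hat w)>0$.* If $w>\hat w$, then $\sum\gamma_a=1\ge\sum\lambda_a$ provides $b$ with $\gamma_b>\lambda_b$. For this line $r_b>0$, and $q_b>0$ by (13). If $w<\hat w$, then $\sum\lambda_a=1$ by Lemma 2.1(iii), which provides $b$ with $\lambda_b>\gamma_b$. For this line $r_b<0$ and $q_b<0$.

By (12), an uphill arc is a line with $q_ar_a<0$. By (A) its sign is that of $w-\hat w$, and (B) with (12) supplies a downhill arc of that sign. So (H) holds.

*Step 3: conclusion.* Lemma 5.1 and (12) give $q_ar_a+v_a\Delta_a^-\le0$ for all $a$. By (B), each stop has $w=\hat w$ or $\gamma=\lambda$. Then (A) gives $q_ar_a\ge0$ everywhere, so

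$$q_ar_a=0\quad\text{and}\quad v_a\Delta_a^-=0\qquad\text{for all }a.$$

Thus $v$ satisfies condition (i) of Lemma 2.1.

At a stop with $\gamma=\lambda$, conditions (ii) and (iii) for $v$ follow from the properties of $\gamma$. At a stop with $w=\hat w$, condition (iii) is inherited from $y$. If (ii) failed there, some line would have $\lambda_a>0$ and $v_a<wf_a=y_a$. Then $\gamma_a=0$, $r_a<0$ and $q_a<0$, contrary to $q_ar_a=0$. Hence $v$ is a best response to itself. □

## 6. Conclusion

For separable data, the gap characterization of congested transit equilibria can be strengthened under either of two hypotheses. Under (U) it can be replaced by a convex program, and MSA converges when walking is available. On acyclic single-destination networks with smooth data and no $K_4$ minor, first-order stationarity already implies equilibrium. The examples show that none of these conclusions holds for the unrestricted model. It remains open which of them survive, under suitable conditions, when frequencies also depend on through passengers, and whether Theorem 5.1 extends to networks with directed cycles.

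## Appendix. Two examples on four nodes

Both examples have nodes $o,u,j,d$ and a demand $Q$ from $o$ to $d$. The lines are $1=(o,d)$, $2=(o,j)$, $3=(u,d)$ and $4=(u,j)$. The walk arcs are $5=(o,u)$ and $6=(j,d)$. The underlying graph is $K_4$. A flow is determined by $v_1,\dots,v_4\ge0$ with sum $Q$, and $v_6=v_2+v_4$.

The times $t_1,\dots,t_5$ are positive constants with $t_1=t_2+1$ and $t_3=t_4+1$. We take $t_6=1+\theta(v_6)$, where $\theta$ is smooth and increasing with $|\theta|<1$. Accepting both lines at $o$, or walking to $u$ and accepting both lines there, takes respectively

$$T=t_1+\frac{1+f_2\theta}{f_1+f_2},\qquad \widetilde T=t_5+t_3+\frac{1+f_4\theta}{f_3+f_4}.\tag{14}$$

**Proof of Proposition 3.1.** For $0\le s<\bar v_1+\bar v_2$, the equations $v_1+v_2=s$ and $v_1/f_1(v_1)=v_2/f_2(v_2)$ have a unique solution, which is $C^1$ in $s$ with $0<v_2'(s)<1$. Along this solution put $F(s)=f_1+f_2$ and $\pi(s)=f_2/F$, so that $v_2(s)=s\pi(s)$.

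If $\pi$ were constant, then $v_2=cv_1$ for a constant $c$, and hence $f_2(cx)=cf_1(x)$. The stop would be uniform. So there is $s_0>0$ with $\pi'(s_0)\ne0$, that is, $v_2'(s_0)\ne\pi(s_0)$. Choose $\kappa$ strictly between these two numbers, and choose $Q\in(s_0,\bar v_1+\bar v_2)$.

Make $u$ uniform with $\mu_3=1-\kappa$, $\mu_4=\kappa$ and $\psi_u(z)=1/(1+z)$. Set

$$X(s)=v_2(s)+\kappa(Q-s),\qquad\theta(x)=\epsilon\tanh\big(H(x-X(s_0))\big),$$

where $H>0$ and $0<\epsilon<1/\max\{1,f_1(0),f_2(0)\}$.

By the choice of $\epsilon$, anyone who waits at either stop finds both lines strictly attractive. By Lemma 2.1, an equilibrium therefore has equal ratios $v_a/f_a$ at each stop, and so is determined by $s=v_1+v_2\in[0,Q]$. For such flows $v_6=X(s)$, and

$$h(s):=T-\widetilde T=t_1-t_3-t_5+\frac1{F(s)}-(1+Q-s)+(\pi(s)-\kappa)\,\theta(X(s)).$$

The flow is an equilibrium exactly when $h(s)=0$, or $s=0$ and $h(0)\ge0$, or $s=Q$ and $h(Q)\le0$.

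Choose the constant times so that $h(s_0)=0$. We have

$$h'(s_0)=(1/F)'(s_0)+1+\epsilon H\,(\pi(s_0)-\kappa)(v_2'(s_0)-\kappa),$$

which is negative for large $H$. Then $s_0$ is an isolated equilibrium, and $h>0$ immediately to its left. Either $h(0)\ge0$ or $h$ vanishes in $(0,s_0)$, so there is an equilibrium in $[0,s_0)$. Symmetrically, there is one in $(s_0,Q]$. □

**Proof of Theorem 5.2.** We first treat $K_4$. Take $Q=36$, $(t_1,\dots,t_5)=(3,2,2,1,1)$, $\theta(17)=0$ and $\theta'(17)=\frac52$. Consider the flow $v^\circ$ below, with the following values prescribed at $v^\circ$.

| Line $a$ | $v_a^\circ$ | $\mu_a$ | $f_a$ | $f_a'$ | $f_a''$ |
|---|---|---|---|---|---|
| 1 | 6 | 1 | 1 | $-1/5$ | $-H$ |
| 2 | 11 | 1.9 | 2 | $-3$ | $H$ |
| 3 | 13 | 2 | 2 | $-6$ | $-H$ |
| 4 | 6 | 0.95 | 1 | $-1$ | $H$ |

At each stop, the line with the larger value of $v_a^\circ/\mu_a$ has the smaller value of $f_a/\mu_a$. For every $H$, these data can therefore be interpolated by smooth positive functions $\psi_o,\psi_u$ with negative derivative and limit zero. Both stops are then uniform.

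Since $36\tau_o\le9T+27\widetilde T$, (14) gives $G\ge L$, where

$$L(v)=v_6\,\theta(v_6)+\frac{v_1}{f_1}+\frac{v_3}{f_3}-9\,\frac{1+f_2\theta}{f_1+f_2}-27\,\frac{1+f_4\theta}{f_3+f_4}.$$

At $v^\circ$ we have $\theta=0$, $v_1/f_1>v_2/f_2$, $v_3/f_3>v_4/f_4$ and $\tau_o=T=\widetilde T=\frac{10}3$. Hence

$$G(v^\circ)=L(v^\circ)=6+\tfrac{13}2-3-9=\tfrac12.$$

Regarding $\theta,f_1,\dots,f_4$ as separate arguments, the partial derivatives of $L$ in them at $v^\circ$ are $2,-5,1,-\frac14,3$. The total gradient in $(v_1,\dots,v_4)$ is therefore

$$\nabla L(v^\circ)=\big(1+1,\ 5-3,\ \tfrac12+\tfrac32,\ 5-3\big)=(2,2,2,2),$$

which is orthogonal to the hyperplane $v_1+\dots+v_4=36$. The Hessian is $H\operatorname{diag}(5,1,\frac14,3)$ plus a matrix independent of $H$, so it is positive definite for large $H$. Thus $v^\circ$ is a strict local minimizer of $L$ on $\mathscr V_0$, and hence of $G$, although $G(v^\circ)>0$.

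Now let a connected graph have a $K_4$ minor. Since $K_4$ has maximum degree three, the graph contains a subdivision of $K_4$. Orient its six paths as above. Give the first arc of each path the data of the corresponding arc of the example, and make the others walk arcs of time zero.

List the nodes of the subdivision, starting from $d$, so that each arc points to an earlier node. Append the remaining nodes so that each is adjacent to an earlier one. Orient every remaining edge towards its earlier end, as a walk arc of constant time $M$. The network is acyclic with $d$ as its only sink, and the appended nodes carry no flow.

For large $M$, the new arcs do not affect $\tau_o$ near $v^\circ$. There $G(v)=G_0(v)+M\chi$, where $\chi$ is the total flow on the new arcs and $G_0$ is Lipschitz and independent of $M$. Decompose $v$ into paths, and move those that use a new arc onto a fixed path of the subdivision. The resulting flow $\tilde v$ is within $O(\chi)$ of $v$, so

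$$G(v)\ge G(\tilde v)+(M-B)\chi$$

with $B$ independent of $M$. For $M>B$, the flow $v^\circ$ remains a strict local minimizer. □

## References

Beckmann, M., McGuire, C.B., Winsten, C.B., 1956. Studies in the Economics of Transportation. Yale University Press.

Bhaskar, U., Fleischer, L., Hoy, D., Huang, C.-C., 2015. On the uniqueness of equilibrium in atomic splittable routing games. Mathematics of Operations Research 40, 634–654.

Cepeda, M., Cominetti, R., Florian, M., 2006. A frequency-based assignment model for congested transit networks with strict capacity constraints: characterization and computation of equilibria. Transportation Research Part B 40, 437–459.

Chriqui, C., Robillard, P., 1975. Common bus lines. Transportation Science 9, 115–121.

Codina, E., 2013. A variational inequality reformulation of a congested transit assignment model by Cominetti, Correa, Cepeda, and Florian. Transportation Science 47, 231–246.

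Codina, E., Rosell, F., 2017. A heuristic method for a congested capacitated transit assignment model with strategies. Transportation Research Part B 106, 293–320.

Cominetti, R., Correa, J., 2001. Common-lines and passenger assignment in congested transit networks. Transportation Science 35, 250–267.

De Cea, J., Fernández, E., 1989. Transit assignment to minimal routes: an efficient new algorithm. Traffic Engineering and Control 30, 491–494.

Dirac, G.A., 1952. A property of 4-chromatic graphs and some remarks on critical graphs. Journal of the London Mathematical Society 27, 85–92.

Duffin, R.J., 1965. Topology of series-parallel networks. Journal of Mathematical Analysis and Applications 10, 303–318.

Dunn, J.C., Harshbarger, S., 1978. Conditional gradient algorithms with open loop step size rules. Journal of Mathematical Analysis and Applications 62, 432–444.

Jordan, J.S., 1993. Three problems in learning mixed-strategy Nash equilibria. Games and Economic Behavior 5, 368–386.

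Milchtaich, I., 2005. Topological conditions for uniqueness of equilibrium in networks. Mathematics of Operations Research 30, 225–244.

Nguyen, S., Pallottino, S., 1988. Equilibrium traffic assignment for large scale transit networks. European Journal of Operational Research 37, 176–186.

Orlando, V.M., Degano, I.L., Lotito, P.A., 2024. An analysis of Wardrop equilibrium and social optimum in congested transit networks. arXiv:2405.15631.

Shapley, L.S., 1964. Some topics in two-person games. In: Advances in Game Theory. Princeton University Press, pp. 1–28.

Spiess, H., Florian, M., 1989. Optimal strategies: a new assignment model for transit networks. Transportation Research Part B 23, 83–102.

Wu, J.H., Florian, M., Marcotte, P., 1994. Transit equilibrium assignment: a model and solution algorithms. Transportation Science 28, 193–203.
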